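# The Price of Direct Recommendations in Inferable Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the receiver in Bayesian persuasion knows the signaling scheme, the sender loses nothing by using a direct scheme, whose signals are persuasive action recommendations. Probine, Karabag, and Topcu keep this restriction in both of their design methods for a receiver who estimates posteriors from past rounds. We determine what the restriction costs in samples. The benchmark is any scheme whose signals carry intended actions, such that the suboptimality of those actions plus the probability that the receiver departs from them at round $k$ is at most $\epsilon$. We ask how soon a direct scheme can come within $c\epsilon$ of the known-commitment value, and show that the answer changes at $c=e/(e-1)$. Above this threshold, and for small $\epsilon$, $O_c(k\log(m/\epsilon))$ rounds suffice in every game with $m$ actions, whatever the number of states, the prior, and the decision boundaries. This bound is tight for every $m\ge3$. Below the threshold, the sample ratio is unbounded for a fixed number of actions that depends only on $c$. It stays unbounded if the sender may use any fixed number of signals.

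## I. Introduction

In Bayesian persuasion, a sender observes a state and sends a signal to a receiver, who then acts [7]. Algorithms for the sender usually begin with the revelation principle: signals that induce the same action can be merged, so one persuasive recommendation per action is enough.

Probine, Karabag, and Topcu [11] study the *inference* setting, where the receiver responds to the empirical distribution of the states that accompanied each signal in the past. Their loss bound and their experiments favor small signal spaces. Their two design methods, stochastic gradient descent and bounded-rationality regularization, search only over direct schemes, on the grounds that these schemes are optimal under known commitment.

Under inference, however, merging signals also merges their data. The merged signal has more samples, but noise that once affected a rare signal can now change the response to a common one. We ask how much the methods of [11] could gain by leaving the class of direct schemes.

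We first prove a revelation principle for the inference setting. Fix $c>e/(e-1)\approx1.582$, and consider a game with $m$ actions. Suppose that under some scheme the receiver departs from the intended action at round $k$ with a small probability $\delta$. Moving at most $c\delta$ probability mass then yields a direct scheme that the receiver disobeys with probability at most $me^{-\kappa\ell/k}$ at every round $\ell$. The constant $\kappa$ depends only on $c$, and we assume no margin to the decision boundaries.

We then give two examples that show this principle is tight. In the first, every direct scheme needs a factor $\Omega_c(\log(m/\epsilon))$ more rounds to reach loss $c\epsilon$ than an indirect scheme needs to reach loss $\epsilon$. In the second, for any $c<e/(e-1)$, the factor is arbitrarily large although $m$ and $\epsilon$ are fixed. Both bounds hold for the sender's actual reward under every direct scheme, so they apply to both methods of [11], however those methods are tuned.

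### A. Related work

*1) Commitment observed through samples.* Several papers study Stackelberg followers who see finitely many draws from the leader's strategy [1], [2], [8], [10]. These games have no signals to merge. The closest work is [11], whose model we use. It bounds the loss of a given scheme in terms of its distance to decision boundaries, and it separates persuasion from Stackelberg games. Sood and Best [12] study a similar receiver with a fixed message set. They prove convergence to the known-commitment value under regularity conditions and show that pooling states can help the sender. To our knowledge, no earlier work bounds the sample cost of directness.

*2) Revelation principles for other receivers.* Direct schemes remain optimal under a cap on the number of signals when the receiver knows the scheme [6]. They can lose an arbitrarily large factor in value against a receiver who picks the worst approximate best response [13]. In our setting, the receiver's errors come from data that the scheme itself generates.

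*3) Techniques.* The constant $1/e$ reflects Poisson anti-concentration. Fox, Kwan, and Sauermann [4] show that a linear form in sparse Bernoulli variables takes any given nonzero value with probability at most $1/e+o(1)$. We need a related statement about short intervals, which we prove directly. Treating the true state as one of several exchangeable samples is an idea from [3]. Our trimming step uses first-order conditions in the manner of Motzkin and Straus [9], and our second example uses the neighborliness of the moment curve [5].

## II. Preliminaries

We write $[d]=\{1,\dots,d\}$ and $t^+=\max(t,0)$. For $x\in\mathbb R_+^\Omega$, $|x|$ is the sum of the entries, and $\mathbf e_\omega$ is a unit vector. Inequalities between vectors, and functions of vectors, are taken entrywise. Logarithms are natural.

**Bayesian persuasion.** A game has a finite state set $\Omega$, a prior $\mu$, a set $A$ of $m$ actions, and utilities $u_S:\Omega\times A\to[0,1]$ and $u_R:\Omega\times A\to\mathbb R$. Given a nonzero $x\in\mathbb R_+^\Omega$, the receiver ranks actions by $\langle u_R(:,a),x\rangle$. Ties are broken by $\langle u_S(:,a),x\rangle$ and then by a fixed order. Let $a(x)$ be the top action and $E_a=\{x:a(x)=a\}$. Each $E_a$ is closed under addition and positive scaling.

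A scheme $\pi$ is a finite family $(x_s)_{s\in S}$ of nonnegative vectors with sum $\mu$, where $x_s(\omega)$ is the joint probability of $\omega$ and $s$. Signal $s$ has probability $p_s=|x_s|$ and posterior $y_s=x_s/p_s$. We ignore signals with $p_s=0$. The known-commitment values are
$$BPR(\pi)=\sum_s\langle u_S(:,a(x_s)),x_s\rangle,\qquad \mathsf{OPT}=\max_\pi BPR(\pi).$$

**Direct schemes.** A scheme is *direct* if $S=A$ and $\langle u_R(:,a)-u_R(:,a'),x_a\rangle\ge0$ for all $a,a'$. This is the feasible set of both methods in [11].

## III. Setting and Problem Statement

A *$(k,q,y)$-experiment* draws $h\sim1+\mathsf{Bin}(k-1,q)$, then draws $\omega_1,\dots,\omega_h$ independently from $y$, and returns the counts $C=\sum_{i\le h}\mathbf e_{\omega_i}$.

As in [11], the receiver starts with one sample from each posterior and sees one state-signal pair per round. The counts $C_{s,k}$ for signal $s$ at round $k$ therefore follow a $(k,p_s,y_s)$-experiment. The sender's reward is
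$$IR_k(\pi)=\sum_s\mathbb E\langle u_S(:,a(C_{s,k})),x_s\rangle .$$

Given intended actions $\sigma:S\to A$, define
$$V(\pi,\sigma)=\sum_s\langle u_S(:,\sigma(s)),x_s\rangle,\qquad \mathsf{ERR}_k(\pi,\sigma)=\sum_sp_s\,\mathbb P[C_{s,k}\notin E_{\sigma(s)}].$$
Then $IR_k\ge V-\mathsf{ERR}_k$. For $\sigma(s)=a(y_s)$ we have $V=BPR$, and $\mathsf{ERR}_k$ is the quantity bounded in the proof of Proposition 1 of [11].

**Definition 1.** A scheme is *$\epsilon$-reliable at round $k$* if $(\mathsf{OPT}-V)^++\mathsf{ERR}_k\le\epsilon$ for some $\sigma$. Let $K(\epsilon)$ be the first round at which some scheme is $\epsilon$-reliable. Let $K_{\rm dir}(\epsilon)$ be the first round $k$ at which some direct scheme has $IR_k\ge\mathsf{OPT}-\epsilon$.

Reliability implies $IR_k\ge\mathsf{OPT}-\epsilon$. The converse holds in *target games*, where $u_S$ is the indicator of one action $a_0$ and $\mathsf{OPT}=1$, since we may take $\sigma\equiv a_0$. Both of our examples are target games.

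**Problem 1.** For $c\ge1$, how large is
$$\mathsf{PRICE}(c,m,\epsilon)=\sup\frac{K_{\rm dir}(c\epsilon)}{K(\epsilon)},$$
where the supremum is over games with at most $m$ actions and $K(\epsilon)<\infty$?

## IV. Bounding the cost of direct recommendations

Any scheme with a small error probability at one round is close to a direct scheme whose error probability decays exponentially. Complete proofs of all results are in the appendix.

**Theorem 1.** *For every $c>e/(e-1)$ there are $\epsilon_0,\kappa>0$, depending only on $c$, with the following property. In any game, suppose $\delta=\mathsf{ERR}_k(\pi,\sigma)\le\epsilon_0$. Then there is a direct scheme $\pi'$ such that*

1. *the joint law of the state and recommendation under $\pi'$ is within total variation distance $c\delta$ of the law of $(\omega,\sigma(s))$ under $\pi$, and*
2. *$\mathsf{ERR}_\ell(\pi',\mathrm{id})\le(m-1)e^{-\kappa\ell/k}$ for every $\ell\ge1$.*

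*In particular, $IR_\ell(\pi')\ge V(\pi,\sigma)-c\delta-(m-1)e^{-\kappa\ell/k}$.*

*Proof roadmap.* Small error probabilities need not survive merging, but Chernoff exponents do. We therefore keep a large part of each signal that has a constant Chernoff exponent against every competing action. We merge these parts and assign each leftover state to the receiver's best action for that state.

Fix an experiment and a set $E$ of count vectors. Write $G=\{C\in E\}$, $F=\mathbb P[G]$, and $\Lambda=\mathbb E[h]$. Call the experiment *$\alpha$-balanced* if $F\ge\alpha$ and
$$\mathbb E[h1_G\mid\omega_1=\omega]\ge\alpha\Lambda\quad\text{for every }\omega\in\operatorname{supp}y.\tag{1}$$
Condition (1) says that no single observation is likely to ruin the receiver's response. Lemma 1 obtains it by trimming the posterior.

**Lemma 1.** *Suppose a $(k,p,y)$-experiment has $F>\alpha>0$. There are $r\in(0,1]$ and a distribution $y'$ with $ry'\le y$ such that the $(k,q,y')$-experiment with $q=pr/(1-p+pr)$ is $\alpha$-balanced for the same set $E$. Its success probability $F'$ satisfies $r(F'-\alpha)\ge F-\alpha$.*

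Lemma 2 is the main step and the source of the threshold. When $\alpha>1/e$, the successful count vectors cannot all lie very near a decision boundary, relative to the sampling noise.

**Lemma 2.** *For every $\alpha\in(1/e,1)$ there is $\eta\in(0,1/3]$, depending only on $\alpha$, with the following property. Take an $\alpha$-balanced $(k,q,y)$-experiment with $q(1-F)\le\eta$. Let $w\in\mathbb R^\Omega$ be negative somewhere on $\operatorname{supp}y$, with $\langle w,C\rangle\ge0$ on $G$. After multiplying $w$ by a positive constant, $\xi=w(\omega_1)$ satisfies*
$$\xi\ge-1,\qquad\Lambda\,\mathbb E\min(\xi^2,1)\le1,\qquad\big|\Lambda\,\mathbb E[\xi1_{\xi\le1}]\big|\le2,\tag{2}$$
*and*
$$\mathbb P[G,\ \langle w,C\rangle>\eta]\ge\eta.\tag{3}$$

Lemma 3 turns this separation into a Chernoff exponent for the average of the successful empirical posteriors. This average does not depend on $w$.

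**Lemma 3.** *Under the hypotheses of Lemma 2, let $z=\mathbb E[(C/h)1_G]$. There is $\theta>0$ with*
$$(k-1)q\,\langle z,1-e^{-\theta w}\rangle\ge\kappa_0,$$
*where $\kappa_0>0$ depends only on $\alpha$.*

## V. Sample complexity lower bounds

We specify a target game by inequalities $\langle w_j,x\rangle\ge0$ that hold at $x=\mu$. Action $a_0$ has receiver utility $\mathbf 0$, and each inequality contributes an action $a_j$ with receiver utility $-w_j$. The receiver takes $a_0$ exactly when all the inequalities hold.

Both games below have a state $0$ with probability $1-\beta$ and $d$ *blocks* $\{i^+,i^-\}$, each with probability $\nu=\beta/d$. The *block scheme* announces the block, or that the state is $0$. All of its $d+1$ posteriors induce $a_0$, so the classical revelation principle would merge them into one.

### A. A game in which merging costs a logarithmic factor

**Definition 2 (Balance game).** Let $\mu(i^\pm)=\nu/2$, $D_i(x)=x(i^+)-x(i^-)$, and $N_i(x)=x(i^+)+x(i^-)$. For a parameter $\gamma>0$, the inequalities are
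$$|D_i(x)|\le\gamma\big(N_i(x)+\nu|x|\big),\qquad i\in[d].\tag{4}$$

This game has $2d+1$ actions. Under the block scheme, an unbalanced sample in one block costs the sender $\nu$. After merging, it can cost the entire reward.

**Theorem 2.** *Let $c\ge1$, $d\ge1$, $0<\epsilon\le1/(64c^2)$, and $\beta=8c\epsilon$. For all sufficiently small $\gamma$, there is a round $k$ at which the block scheme has $IR_k\ge1-\epsilon$, while every direct scheme has $IR_\ell<1-c\epsilon$ for all*
$$\ell\le\frac{k\log(d/\epsilon)}{32\log(24c)}.$$

The theorem also covers direct schemes that recommend other actions in the hope that the receiver takes $a_0$ by mistake.

### B. A game that requires many signals for one action

**Definition 3 (Moment game).** Fix integers $J\ge1$ and $n\ge2$, and numbers $t_1,\dots,t_d\in(0,1)$ that are linearly independent over $\mathbb Q$. Let $\mu(i^+)=\nu/(n+1)$ and $\mu(i^-)=n\nu/(n+1)$. The inequalities are
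$$\Big|\sum_it_i^j\Big(x(i^+)-\frac{x(i^-)}n\Big)\Big|\le n^{-4/3}\sum_ix(i^-),\qquad j=0,\dots,2J.\tag{5}$$

This game has $4J+3$ actions, whatever the value of $d$. With about $n$ samples from one block, the receiver takes $a_0$ essentially when the rare state $i^+$ appeared exactly once. That event has probability close to $1/e$. A signal that mixes many blocks needs many such coincidences at once.

**Theorem 3.** *For every $c\in[1,e/(e-1))$ there is $J$ with the following property. For all $\epsilon\in(0,1/2]$ and all positive integers $M,R$, there are a moment game with $4J+3$ actions and a round $k$ at which the block scheme has $IR_k\ge1-\epsilon$, while every scheme with at most $M$ signals has $IR_\ell<1-c\epsilon$ for all $\ell\le Rk$.*

### C. Comparing the upper and lower bounds

The three theorems solve Problem 1 on both sides of the threshold.

**Corollary 1.**

1. *If $c>e/(e-1)$, then $\mathsf{PRICE}(c,m,\epsilon)=\Theta_c(\log(m/\epsilon))$ for all $m\ge3$ and all $\epsilon$ below a positive constant that depends only on $c$.*
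2. *If $1\le c<e/(e-1)$, then $\mathsf{PRICE}(c,m,\epsilon)=\infty$ for all $\epsilon\in(0,1/2]$ and all $m$ above a constant that depends only on $c$.*

## VI. Conclusion

We compared direct schemes with reliable schemes on arbitrary finite signal spaces. For small losses, a sender who accepts a loss factor above $e/(e-1)$ pays a logarithmic factor in samples for directness in the worst case. For smaller loss factors, the sample ratio is unbounded, even with any fixed number of extra signals.

The results have three limits. We do not settle the case $c=e/(e-1)$. Theorem 1 is an existence result, and its constants come from a compactness argument. Finally, the upper bound does not cover schemes whose reward depends on the receiver responding unpredictably to a signal.

## Appendix: Expanded proofs

We use two facts repeatedly. First, a Poisson variable equals a given integer $j\ge1$ with probability at most $j^je^{-j}/j!\le1/e$. Second, by exchangeability, every function $g$ of the counts satisfies
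$$\mathbb E[C(\omega)g(C)]=y(\omega)\,\mathbb E[h\,g(C)\mid\omega_1=\omega].\tag{6}$$

### Proof of Lemma 1

Let $t\in[0,1]^\Omega$ maximize the polynomial
$$\Phi(t)=\mathbb E\Big[(1_G-\alpha)\prod_{i\le h}t(\omega_i)\Big].$$
Since $\Phi(t)\ge\Phi(\mathbf 1)=F-\alpha>0$, the number $r=\langle t,y\rangle$ is positive. Put $y'(\omega)=t(\omega)y(\omega)/r$.

Reweight the experiment by the density $\prod_it(\omega_i)/\mathbb E[r^h]$. The new probability of $h$ is proportional to $\binom{k-1}{h-1}(pr)^{h-1}(1-p)^{k-h}$, and given $h$ the draws are independent with law $y'$. This is the $(k,q,y')$-experiment, whose expectation we denote by $\mathbb E'$. Hence
$$0<F-\alpha\le\Phi(t)=\mathbb E[r^h](F'-\alpha)\le r(F'-\alpha).$$

If $y'(\omega)>0$, then $t(\omega)$ can be decreased, so $\partial_\omega\Phi(t)\ge0$. By (6),
$$t(\omega)\,\partial_\omega\Phi(t)=\mathbb E[r^h]\,\mathbb E'[C(\omega)(1_G-\alpha)]=\mathbb E[r^h]\,y'(\omega)\,\mathbb E'[h(1_G-\alpha)\mid\omega_1=\omega].$$
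This gives (1). ∎

### Proof of Lemma 2

Discard the states outside $\operatorname{supp}y$. Put
$$\lambda=\Lambda-1,\qquad T=\langle w,C\rangle,\qquad Y=\sum_{i=2}^hw(\omega_i).$$
The pair $(h,Y)$ is independent of $\omega_1$. Since $\operatorname{Var}h\le\lambda$, we have $\mathbb E[h(h-1)]\le\Lambda^2$ and $\mathbb E[h^2]\le\frac54\Lambda^2$. Let $\mathbb P^*$ have density $h/\Lambda$ with respect to $\mathbb P$. By Cauchy–Schwarz, every event $H$ satisfies
$$\mathbb P[H]\ge\tfrac45\,\mathbb P^*[H]^2.\tag{7}$$
Condition (1) and inequality (7) give, for every $\omega$,
$$\mathbb P^*[Y\ge-w(\omega)]\ge\alpha,\qquad\mathbb P[Y\ge-w(\omega)]\ge\tfrac45\alpha^2>\tfrac1{10}.\tag{8}$$

*Step 1: choosing the scale.* Apply (8) to a state with $w(\omega)<0$. A union bound gives
$$\alpha\le\mathbb P^*[Y>0]\le\frac{\mathbb E[h(h-1)]}{\Lambda}\,\mathbb P[\xi>0]\le\Lambda\,\mathbb P[\xi>0].$$
By continuity we can therefore scale $w$ so that
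$$\Lambda\,\mathbb E\min(\xi^2,1)=v:=1/100.\tag{9}$$

Let $\rho=\Lambda\,\mathbb E[\xi1_{|\xi|\le1}]$. Delete from $T$ all terms of absolute value above $1$. This changes $T$ with probability at most $v$. The resulting sum has mean $\rho$, and it has variance at most $v$ because $\operatorname{Var}h\le\mathbb Eh$. The same reasoning applies to $Y$. Chebyshev's inequality gives
$$\mathbb P[|T-\rho|\ge1]\le2v,\qquad\mathbb P[|Y-\rho\lambda/\Lambda|\ge1]\le2v.\tag{10}$$

Put $b=1+\rho^+$. Since $\mathbb P[T\ge0]\ge\alpha$, (10) gives $\rho\ge-1$, so $|\rho|\le b$. By (8) and (10), $w\ge-b$. Thus $w/b$ satisfies the first two bounds in (2). It satisfies the third because
$$\big|\Lambda\,\mathbb E[(\xi/b)1_{\xi\le b}]\big|\le|\rho|/b+\Lambda\,\mathbb P[|\xi|>1]\le2.$$

It remains to prove (3) for $w/b$. If $\rho\ge3$, then $\rho-1\ge b/2$, and (10) gives $\mathbb P[G,\ T>b/2]\ge\alpha-2v>1/3$, as required.

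Suppose that no $\eta$ works. Then there is a sequence of instances, scaled as in (9), and there are numbers $\zeta\to0$, such that
$$|\rho|\le3,\qquad q(1-F)\to0,\qquad\mathbb P[G,\ T>\zeta]\le\zeta.$$
We derive a contradiction, passing to subsequences as needed.

*Step 2: the values of $w$ form at most two clusters.* Let $B$ be the set of states with $\mathbb P^*[G,\ T>\zeta\mid\omega_1=\omega]>\zeta^{1/4}$, and let $\beta=\Lambda y(B)$. The number $C(B)$ of draws in $B$ has second moment at most $\beta+\beta^2$. By (6) and Cauchy–Schwarz,
$$\zeta^{1/4}\beta\le\mathbb E[C(B)1_{G,\,T>\zeta}]\le\sqrt{\zeta(\beta+\beta^2)}.$$
Hence $\beta\to0$, and with probability tending to one no draw lies in $B$.

For every $\omega\notin B$, condition (1) gives
$$\mathbb P^*\big[Y\in[-w(\omega),-w(\omega)+\zeta]\big]\ge\alpha-\zeta^{1/4},\tag{11}$$
which eventually exceeds $1/3$. By (7) and (10), these states have $|w(\omega)|\le5$. Moreover, no three of the intervals in (11) are pairwise disjoint. So the sets $w(\Omega\setminus B)$ converge in Hausdorff distance to a set $U$ of one or two points.

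Partition $\Omega\setminus B$ into clusters $\Omega_u$, $u\in U$, on which $w\to u$ uniformly. Let $N_u$ count the draws among $\omega_2,\dots,\omega_h$ that lie in $\Omega_u$. By (9), $\Lambda y(\Omega_u)$ is bounded when $u\ne0$.

The variables $Y$ are tight. Indeed, the terms of size at most $1$ have a sum with bounded mean and variance. The other terms from outside $B$ have size at most $5$, and their expected number is at most $v$. Let $Y_\infty$ be a limit in distribution. By (7), (11), and the portmanteau theorem,
$$\mathbb P[Y_\infty=-u]\ge1/10\quad\text{for every }u\in U.\tag{12}$$

*Step 3: the case of bounded $\Lambda$.* Here $h$ is tight, so $Y-\sum_uuN_u\to0$ in probability. Thus $Y_\infty$ is a combination of the points of $U$ with nonnegative integer coefficients. By (9), $U$ contains a nonzero point. By (12), the negative of that point is such a combination. Therefore $U=\{u,u'\}$ with $uu'<0$.

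Conditioning on $\omega_1$ in the bound $F\le\zeta+\mathbb P[0\le T\le\zeta]$ gives
$$\limsup F\le\max\big(\mathbb P[Y_\infty=-u],\ \mathbb P[Y_\infty=-u']\big).\tag{13}$$
By (12), the right side is at most $9/10$. Since $q(1-F)\to0$, we get $q\to0$. Hence $N_u$ and $N_{u'}$ converge to independent Poisson variables, possibly of mean zero.

In the limit, $Y_\infty=-u$ requires $N_{u'}=(N_u+1)|u/u'|$. Given $N_u$, this is a specified positive number, so the event has probability at most $1/e$. The same holds for $u'$. Now (13) contradicts $F\ge\alpha>1/e$.

*Step 4: the case $\Lambda\to\infty$.* Here $\mathbb E|h/\Lambda-1|\to0$, so (11) gives the stronger bound
$$\mathbb P[Y_\infty=-u]\ge\alpha\quad\text{for every }u\in U.\tag{14}$$
Since $\Lambda y(B)$ is bounded, as is $\Lambda y(\Omega_u)$ for $u\neq0$, we must have $0\in U$.

Let $Y_0$ be the contribution of $\Omega_0$ to $Y$. It is a sum of $k-1$ independent, identically distributed terms that are uniformly $o(1)$. Its mean is bounded, because $\Lambda\,\mathbb E[\xi1_{\omega_1\in\Omega_0}]$ differs from $\rho$ by at most $\Lambda y(\Omega\setminus\Omega_0)$. Since $k\ge\Lambda\to\infty$,
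$$\operatorname{Var}Y_0=\lambda\,\mathbb E[\xi^21_{\omega_1\in\Omega_0}]-\frac{(\mathbb EY_0)^2}{k-1}=\Lambda\,\mathbb E[\xi^21_{\omega_1\in\Omega_0}]+o(1)\le v+o(1).$$
By Lindeberg's theorem, $Y_0$ converges to a normal variable $W$, which may be constant.

If $U=\{0\}$, then $Y_\infty$ has the law of $W$, whose variance is $v>0$ by (9). This contradicts (14).

If $U=\{0,u\}$, then along a jointly convergent subsequence $Y_\infty=W+uN$, where $N$ is Poisson. Since $Y_\infty$ has an atom and $N$ takes countably many values, $W$ has an atom and so is constant. By (14), two different values of $N$ then have probability at least $\alpha>1/e$. One of them is positive, which is impossible. ∎

### Proof of Lemma 3

Scale $w$ as in Lemma 2. Put
$$L=1+3/\eta^3,\qquad f=\min(w,L),\qquad T=\langle w,C\rangle,\qquad T_0=\sum_{i\le h}w(\omega_i)1_{w(\omega_i)\le1}.$$
If no draw has $w(\omega_i)>L$, then $\langle f,C\rangle=T$. Otherwise $\langle f,C\rangle\ge L+T_0$. In both cases,
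$$\langle f,C\rangle\ge\min(T,\eta)-(\eta-L-T_0)^+\ge\min(T,\eta)-\frac{T_0^2}{4(L-1)}.$$

Conditioning on $h$ and using (2) gives
$$\mathbb E[(\Lambda/h)T_0^2]=\Lambda\operatorname{Var}(\xi1_{\xi\le1})+\big(\Lambda\,\mathbb E[\xi1_{\xi\le1}]\big)^2\le5.$$
By Cauchy–Schwarz, $\mathbb E[(\Lambda/h)1_H]\ge\mathbb P[H]^2$ for every event $H$. Since $T\ge0$ on $G$, (3) now yields
$$\Lambda\langle f,z\rangle=\mathbb E\big[(\Lambda/h)\langle f,C\rangle1_G\big]\ge\eta^3-\frac5{4(L-1)}\ge\frac{\eta^3}2.$$

We also have $z\le\mathbb E[C/h]=y$, so $\Lambda\langle f^2,z\rangle\le L^2$ by (2). Take $\theta=\eta^3/(4L^2)$. Since $1-e^{-t}\ge t-t^2$ for $t\ge-1$,
$$\Lambda\langle z,1-e^{-\theta w}\rangle\ge\Lambda\langle z,\theta f-\theta^2f^2\rangle\ge\frac{\eta^6}{16L^2}.$$

Finally, if $w(\omega_1)<0$, then $G$ requires $h\ge2$. So (1) gives $\alpha\Lambda\le\mathbb E[h1_{h\ge2}]\le2(k-1)q$. The lemma follows with $\kappa_0=\alpha\eta^6/(32L^2)$. ∎

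### Proof of Theorem 1

Let $\alpha=1-1/c$, which lies in $(1/e,1)$. Take $\eta$ and $\kappa_0$ from Lemmas 2 and 3, and set $\epsilon_0=\min(\eta,1/(2c))$ and $\kappa=\kappa_0/2$.

*Trimming each signal.* Let $F_s=\mathbb P[C_{s,k}\in E_{\sigma(s)}]$. If $F_s\le\alpha$, put $x'_s=0$. Otherwise apply Lemma 1 with $E=E_{\sigma(s)}$ to obtain $r,y',q,F'$. Let $z=\mathbb E'[(C/h)1_G]$ in the resulting experiment, and put $x'_s=p_srz$. Then $x'_s\le p_sry'\le x_s$. Also $x'_s\in E_{\sigma(s)}$, because it is a positive combination of vectors in that set.

In both cases,
$$p_s-|x'_s|\le c\,p_s(1-F_s).\tag{15}$$
In the first case this holds because $1-F_s\ge1/c$. In the second case,
$$|x'_s|/p_s=rF'\ge cr(F'-\alpha)\ge c(F_s-\alpha)=1-c(1-F_s).$$

We record two more facts about the second case. Since $q\le p_s$ and $F'\ge F_s$, we have $q(1-F')\le\delta\le\eta$, as Lemma 3 requires. Since $p_sr\ge|x'_s|$, (15) gives $1-p_s+p_sr\ge1-c\delta\ge1/2$, and so
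$$q\le2p_sr.\tag{16}$$

*Merging.* The leftover vector $\mu'=\mu-\sum_sx'_s$ is nonnegative, and $|\mu'|\le c\delta$ by (15). Define $\pi'=(X_a)_{a\in A}$ by
$$X_a=\sum_{s:\,\sigma(s)=a}x'_s+\sum_{\omega:\,\mathbf e_\omega\in E_a}\mu'(\omega)\mathbf e_\omega.\tag{17}$$
These vectors sum to $\mu$, and each nonzero $X_a$ lies in $E_a$. Thus $\pi'$ is direct. The two joint laws in part 1 share a common part of mass $1-|\mu'|$, which proves part 1.

*Bounding the error.* Fix $\ell$, an action $a$ with $X_a\ne0$, and an action $a'\ne a$. Let
$$w=u_R(:,a)-u_R(:,a')+\zeta\big(u_S(:,a)-u_S(:,a')\big)\pm\zeta^2\mathbf 1,$$
with the sign given by the fixed order on actions. There are finitely many nonzero count vectors $C$ with $|C|\le\max(k,\ell)$. For small $\zeta>0$, each of them has $\langle w,C\rangle>0$ if the receiver ranks $a$ above $a'$ at $C$, and $\langle w,C\rangle<0$ otherwise. In particular, $w$ has no zero entry.

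For $x\ge0$, let $g_x(\theta)=\langle x,1-e^{-\theta w}\rangle$. This function is concave and vanishes at $0$. Each nonzero summand $x$ of (17) is of one of two types.

- If $w>0$ on $\operatorname{supp}x$, then $g_x\ge0$ on $[0,\infty)$. All leftover summands are of this type.
- Otherwise $x=p_srz$ for some signal $s$. Lemma 3 and (16) then give $\theta_x>0$ with $g_x(\theta_x)\ge\kappa/k$.

If all summands are of the first type, the receiver never ranks $a'$ above $a$ on signal $a$. Otherwise, let $\theta$ be the smallest $\theta_x$. By concavity, every summand has $g_x(\theta)\ge0$, and one has $g_x(\theta)\ge\kappa/k$. Hence $g:=g_{X_a}(\theta)\ge\kappa/k$, and
$$\mathbb P[\langle w,C_{a,\ell}\rangle<0]\le\mathbb E\,e^{-\theta\langle w,C_{a,\ell}\rangle}=\Big(1-\frac g{|X_a|}\Big)(1-g)^{\ell-1}\le e^{-\kappa\ell/k}.$$
A union bound over $a'$ and an average over $a$ prove part 2. ∎

### Proof of Theorem 2

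In this proof and the next, a signal *succeeds* if its counts induce $a_0$, and *fails* otherwise. Conditioning on the initial sample $\omega_1$ gives
$$IR_\ell(\pi)=\sum_sp_s\,\mathbb P[s\text{ succeeds}]=\sum_{s,\omega}x_s(\omega)\,\mathbb P[s\text{ succeeds}\mid\omega_1=\omega].\tag{18}$$

Let $H=2\log(24c)$ and $k=\lceil H/(\nu\gamma^2)\rceil$.

*The block scheme.* Signal $0$ always succeeds. By Hoeffding's inequality, signal $i$ fails with probability at most $2\,\mathbb Ee^{-\gamma^2h/2}$, where $h\sim1+\mathsf{Bin}(k-1,\nu)$. As $\gamma\to0$, this bound tends to $2e^{-H/2}=1/(12c)$. The loss is therefore at most $2\epsilon/3+o(1)$.

*Direct schemes.* Suppose that along a sequence $\gamma\to0$ there are direct schemes, and rounds $\ell$ in the stated range, with loss $1-IR_\ell\le c\epsilon=\beta/8$. Pass to a subsequence on which all signal vectors converge, $\ell$ is constant or tends to infinity, and $\gamma^2\nu\ell\to\tau$. The range of $\ell$ gives $\tau\le\frac1{16}\log(d/\epsilon)$.

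First suppose $\ell$ is constant. For small $\gamma$, (4) forces $D_i(C)=0$, so $N_i(C)$ must be even. If $\omega_1$ lies in block $i$, then a signal $x$ succeeds only if a $\mathsf{Bin}(\ell-1,N_i(x))$ variable is odd. This has probability at most $1/2$, since $N_i(x)\le1/2$. By (18), the loss is at least $\beta/2$, a contradiction.

So $\ell\to\infty$. For a signal $x$ with $\lim|x|>0$, put $n_i=\lim N_i(x)\le\nu$. With $Z$ standard normal, we claim that
$$\limsup\mathbb P[x\text{ succeeds}]\le\prod_{i:\,n_i>0}\mathbb P\big[|Z|\le2\sqrt{\tau\nu/n_i}\big].\tag{19}$$
By the law of large numbers, $(N_i(C)+\nu|C|)/\ell$ converges in probability to a number at most $2\nu$. Outside an event of vanishing probability, success therefore requires
$$|D_i(C)|/\sqrt\ell\le2\sqrt{\tau\nu}+o(1)\quad\text{for all }i.$$
If some $D_i(x)$ has a nonzero limit, this has vanishing probability. Otherwise, by the central limit theorem, the centered variables $D_i(C)/\sqrt\ell$ converge to independent normals with variances $n_i$. An interval of given length has the largest normal probability when it is centered, and (19) follows.

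If $\tau=0$, then (19) makes the loss at least $\beta-o(1)$. So $\tau>0$, and in particular $\gamma\ell\to\infty$.

Now take a signal $x$ with $\lim|x|>0$ that recommends an action other than $a_0$. Up to swapping $i^+$ and $i^-$, persuasiveness gives, for some $i$,
$$\langle w,x\rangle:=\gamma\big(N_i(x)+\nu|x|\big)-D_i(x)\le0.$$
Thus $x(i^+)\ge\gamma\nu|x|$, and $\ell x(i^+)\to\infty$. Apart from the bounded initial term, $\langle w,C\rangle$ is a sum of $\ell-1$ bounded independent terms with nonpositive mean. Each term is at most $-1/2$ with probability $x(i^+)\le1/2$ and is nonnegative otherwise. The variance of the sum therefore tends to infinity. By the central limit theorem, the signal succeeds with probability at most $1/2+o(1)$.

Since the loss is at most $\beta/8$, such signals have total limiting mass at most $\beta/4$. The signal that recommends $a_0$ thus has limiting mass at least $7/8$, and it has $\sum_in_i\ge3\beta/4$. At least $d/2$ of its blocks then have $n_i\ge\nu/2$.

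We use the bound $\mathbb P[|Z|>t]\ge e^{-t^2}/2$, which follows by applying $(t+u)^2\le2t^2+2u^2$ in the normal density. For each of these blocks,
$$\mathbb P\big[|Z|>2\sqrt{\tau\nu/n_i}\big]\ge\tfrac12e^{-8\tau}\ge\tfrac12\sqrt{\epsilon/d}.$$
By (19), signal $a_0$ succeeds with probability at most $e^{-\sqrt{d\epsilon}/4}+o(1)$. The limiting loss is then at least
$$\tfrac78\big(1-e^{-\sqrt\epsilon/4}\big)\ge\sqrt\epsilon/6>c\epsilon,$$
a contradiction. ∎

### Proof of Theorem 3

Fix $c'\in(c,e/(e-1))$, and put $\Delta=1-c/c'$. Choose $J$ with $e^{-J}\le\Delta/3$. Given $\epsilon$, $M$, and $R$, let $\beta=c'\epsilon<1$ and choose $d$ with $MJ/d\le\Delta/3$. Put $k=\lceil n/\nu\rceil$, and let $n\to\infty$.

*The block scheme.* Signal $0$ always succeeds. For signal $i$, the count $C(i^+)$ converges to a Poisson variable of mean $1$. The count $C(i^-)$ has mean $n+O(1)$ and variance $O(n)$. When $C(i^+)=1$, the left side of (5) is thus of order $n^{-1/2}$ in probability, while the right side is of order $n^{-1/3}$. The signal succeeds with probability at least $1/e-o(1)$. The loss is at most $c'(1-1/e)\epsilon+o(1)$, which is below $\epsilon$ for large $n$.

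*Schemes with $M$ signals.* Suppose that along a sequence $n\to\infty$ there are schemes with at most $M$ signals, and rounds $\ell\le Rk$, with $IR_\ell\ge1-c\epsilon$. Pass to a subsequence on which $\ell/k\to\tau$, and on which each signal vector $x$ and the bounded numbers $\ell x(i^+)$ converge. For a signal $x$, let $I=\{i:\lim x(i^-)>0\}$.

We claim that if $|I|>J$, then, given $\omega_1=i_0^-$ for any $i_0\in I$, the signal succeeds with probability at most $e^{-J}+o(1)$.

If $\tau=0$, then with probability tending to one no state $i^+$ is drawn. Since $C(i_0^-)\ge1$, inequality (5) then fails for $j=0$.

If $\tau>0$, then $C(i^-)/n$ converges in probability to $b_i=\tau\lim x(i^-)/\nu$, which is positive exactly for $i\in I$. The counts $C(i^+)$ converge to independent Poisson variables $N_i$, and the right side of (5) tends to zero in probability. By the portmanteau theorem, the limit superior of the success probability is at most the probability that
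$$\sum_it_i^jN_i=\sum_it_i^jb_i\qquad\text{for }j=0,\dots,2J.\tag{20}$$

By linear independence over $\mathbb Q$, the equation for $j=1$ has at most one integer solution. Suppose (20) has a nonnegative integer solution $r$ with at most $J$ nonzero entries. The polynomial $Q(t)=\prod_{i:\,r_i>0}(t-t_i)^2$ has degree at most $2J$, so
$$\sum_ib_iQ(t_i)=\sum_ir_iQ(t_i)=0.$$
All terms on the left are nonnegative. Since $|I|>J$, some $i\in I$ has $r_i=0$, and its term is positive, a contradiction. So any solution has more than $J$ positive entries, and $(N_i)$ equals it with probability at most $e^{-J}$. This proves the claim.

We now bound the last sum in (18). State $0$ contributes at most $1-\beta$, and the states $i^+$ contribute $o(1)$. The states $i^-$ contribute at most $MJ\nu+o(1)$ through signals with $|I|\le J$. By the claim, they contribute at most $e^{-J}\beta+o(1)$ through the other signals. Hence
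$$\limsup IR_\ell\le1-\beta+\tfrac23\Delta\beta<1-\beta+\Delta\beta=1-c\epsilon,$$
a contradiction. ∎

### Proof of Corollary 1

For the upper bound in part 1, fix $c'\in(e/(e-1),c)$. Apply Theorem 1 with $c'$ to a scheme that is $\epsilon$-reliable at round $k=K(\epsilon)$. The resulting direct scheme has
$$IR_\ell\ge\mathsf{OPT}-c'\epsilon-me^{-\kappa\ell/k}.$$
This is at least $\mathsf{OPT}-c\epsilon$ once $\ell\ge(k/\kappa)\log\big(m/((c-c')\epsilon)\big)$.

For the lower bound, apply Theorem 2 with $d=\lfloor(m-1)/2\rfloor\ge m/4$. The balance game is a target game, so $K(\epsilon)\le k$. Also $\log(d/\epsilon)\ge\frac12\log(m/\epsilon)$ in the range of that theorem.

For part 2, apply Theorem 3 with $M=4J+3$ and arbitrarily large $R$. ∎
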